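# Clarke subgradients from a full Nesterov–Todd step infeasible interior-point method for symmetric cone linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infeasible interior-point method of Kheirfam and Mahdavi-Amiri for monotone linear complementarity problems over symmetric cones has no line search and no centering loop, so each iterate is an analytic function of the data. We determine what its derivatives compute. Assume the standard starting point and a locally single-valued Lipschitz solution map; strict complementarity is not needed. Then the Jacobians of the iterates converge, and the gradient of every $C^1$ loss with respect to the full data converges to a Clarke subgradient. With logarithmically many centering steps appended, polynomially many steps give an approximate Goldstein subgradient with respect to the constant term. The proofs rest on the fact that tangent vectors of the barrier-smoothed complementarity set are chords of the exact one. This fact also shows that the logarithmic barrier is gradient consistent for nonlinear, nonmonotone systems whose solutions are locally unique and Lipschitz under right-hand-side perturbations. Already for $2\times2$ matrices, no other spectral smoothing with slopes in $(0,1)$ has this property.

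**Keywords:** Linear complementarity problem, infeasible interior-point method, symmetric cones, automatic differentiation, Clarke subdifferential.

**MSC(2020):** Primary: 90C33; Secondary: 90C51, 90C31, 49J52.

## 1. Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with cone of squares $\mathcal K$. Given a linear map $M$ and $q\in\mathcal J$, the symmetric cone linear complementarity problem (SCLCP) asks for $(x,s)\in\mathcal K\times\mathcal K$ with

$$s=Mx+q,\qquad x\circ s=0. \tag{1.1}$$

It is monotone if $\langle x,Mx\rangle\ge0$ for all $x$. Following Roos [18], Kheirfam and Mahdavi-Amiri [13] solved the monotone problem by an infeasible interior-point method (IIPM) that takes one full Nesterov–Todd (NT) step per iteration. Its $k$-th iterate is a fixed composition of analytic maps, so the chain rule differentiates it with respect to $(M,q)$. Such derivatives are needed in bilevel optimization and in learning. The exact solution, however, has kinks where strict complementarity fails, and minimizers of an outer objective can lie on these kinks. We ask whether the computed derivatives are meaningful there.

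Classical derivative convergence [11] concerns smooth contractive iterations, and implicit differentiation of cone programs [1] presupposes differentiability. For nonsmooth contractions and monotone inclusions, [3, 4] obtain conservative Jacobians. These equal the derivative almost everywhere, but can yield vectors that are not Clarke subgradients at the remaining points. Interior-point layers [2, 20] differentiate a point of the central path instead. For quadratic programs, the Jacobian of that point is a convex combination of active-set Jacobians [16], by an argument specific to polyhedra. The smoothing analyses [9, 21] give stationarity conditions in terms of the generalized Jacobian of a complementarity function, rather than the subdifferential of the outer objective.

We prove the following, in exact arithmetic.

1. For monotone $M$, the starting point of [13] and a locally single-valued Lipschitz solution map, the Jacobians of the **unmodified** algorithm converge. Every $C^1$ loss receives a Clarke subgradient with respect to $(M,q)$ in the limit (Theorem 3.10). No decision about the rank of the solution is ever made.
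2. With a few final centering steps, there is a polynomial iteration bound for approximate Goldstein subgradients with respect to $q$. It depends logarithmically on the Lipschitz constant, and not on the distance to a kink (Theorem 3.11).
3. The logarithmic barrier is gradient consistent, in the sense of [6], for $C^1$ complementarity systems whose solution is locally unique and Lipschitz in the parameters and the right-hand side. Monotonicity is not needed (Theorem 3.5).
4. Already for $2\times2$ matrices, the limiting Jacobian can lie outside Clarke's generalized Jacobian, and item 3 fails for every other spectral smoothing with slopes in $(0,1)$ (Section 4).

To our knowledge these results are new. The use of limits of chords to study Lipschitz inverses goes back to Kummer [14], and the passage from generalized Jacobians to scalar losses to Sweetser's plenary hull [19]. Our main new tool is Lemma 3.1(i), together with its local form, Theorem 3.3.

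We recall some facts from [10]. The inner product is $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, with norm $\|\cdot\|$, and pairs carry the product norm. The identity is $e$, and $r_0$ is the largest rank of a simple ideal of $\mathcal J$. Put $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$.

A spectral decomposition $x=\sum x_ic_i$ gives an orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$. On $\mathcal J_{ij}$, the maps $L(x)$ and $P(x)$ act as $(x_i+x_j)/2$ and $x_ix_j$. We write $x=x_+-x_-$ for the splitting into positive and negative parts. For $a,b\in\operatorname{int}\mathcal K$, the map $P(a)$ is positive definite, maps $\mathcal K$ onto itself, and satisfies

$$P(P(a)b)=P(a)P(b)P(a),\qquad (P(a)b)^{-1}=P(a)^{-1}b^{-1}.$$

The derivative of $x\mapsto x^{-1}$ is $-P(x)^{-1}$, and the derivative of $P$ at $e$ is $2L$. Each pair $x,s\in\operatorname{int}\mathcal K$ has a unique scaling point $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$, and $w$ is analytic in $(x,s)$ [15].

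For a locally Lipschitz function $\phi$, the Clarke subdifferential [8] is

$$\partial\phi(q)=\{\gamma:\langle\gamma,h\rangle\le\phi^\circ(q;h)\ \text{for all }h\},\qquad \phi^\circ(q;h)=\limsup_{q'\to q,\ t\downarrow0}\frac{\phi(q'+th)-\phi(q')}{t}.$$

The Goldstein subdifferential $\partial_\varrho\phi(q)$ [12] is the closed convex hull of the sets $\partial\phi(q')$ with $\|q'-q\|<\varrho$. If $S$ is Lipschitz and $f$ is $C^1$, then $\partial(f\circ S)(q)=\partial\langle g,S\rangle(q)$ with $g=\nabla f(S(q))$. It therefore suffices to treat linear losses.

Section 2 describes the algorithm. In Section 3, subsections 3.1 and 3.2 treat the geometry, subsections 3.3–3.5 the derivatives of the iterates, and subsection 3.6 the complexity. Section 4 contains the counterexamples.

## 2. Infeasible full-NT step IPM

Write $u=(x,s)$ and $Qu=s-Mx$, and put

$$\Gamma=\{u\in\mathcal K\times\mathcal K:\langle x,s\rangle=0\},\qquad \Gamma_\mu=\{(x,\mu x^{-1}):x\in\operatorname{int}\mathcal K\}.$$

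Then (1.1) reads $u\in\Gamma$, $Qu=q$.

### 2.1. The perturbed problem

Whenever the algorithm is discussed, $M$ is monotone and, as in [13], there is a solution $(\bar x,\bar s)$ with

$$\lambda_{\max}(\bar x)\le\rho_p,\qquad \max\{\lambda_{\max}(\bar s),\|\rho_pMe+q\|\}\le\rho_d, \tag{2.1}$$

where $\rho_p,\rho_d>0$. Set

$$u^0=(\rho_pe,\rho_de),\quad r^0=Qu^0-q,\quad \theta=\frac1{46r},\quad \nu_k=(1-\theta)^k,\quad \mu_k=\nu_k\rho_p\rho_d.$$

The $k$-th perturbed problem has the linear constraint $Qu=q+\nu_kr^0$. For an interior pair with scaling point $w$, let $v=P(w^{-1/2})x/\sqrt\mu$ and $\delta(u;\mu)=\frac12\|v-v^{-1}\|$. Then

$$4\delta^2=\langle x,s\rangle/\mu+\mu\langle x^{-1},s^{-1}\rangle-2r. \tag{2.2}$$

Let $\mathcal N_k$ be the set of interior pairs with $Qu=q+\nu_kr^0$ and $\delta(u;\mu_k)\le1/16$.

### 2.2. An iteration of the algorithm

The full NT step from $u$ is the solution $u^+$ of the linear system

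$$Qu^+=q+(1-\theta)\nu r^0,\qquad F_\mu(u,u^+):=x^++P(w)s^+-x-\mu s^{-1}=0. \tag{2.3}$$

With $d_x=P(w^{-1/2})(x^+-x)/\sqrt\mu$ and $d_s=P(w^{1/2})(s^+-s)/\sqrt\mu$, the second equation becomes $d_x+d_s=v^{-1}-v$. A *centering step* is (2.3) with $\theta$ replaced by $0$.

**Proposition 2.1.** *Assume (2.1), and let $u\in\mathcal N_k$.*

*(a) The set $\mathcal N_k$ contains exactly one point of $\Gamma_{\mu_k}$, its center. The eigenvalues of $v$ lie in $[1/1.07,\,1.07]$.*

*(b) The step (2.3) has $\|d_x\|^2+\|d_s\|^2\le0.19$ and $u^+\in\mathcal N_{k+1}$.*

*(c) A centering step has $\|d_x\|^2+\|d_s\|^2\le4\delta^2$, and gives $u^+\in\mathcal N_k$ with proximity at most $2\delta^2$.*

*(d) $\|x\|,\|s\|\le R:=4r\max\{\rho_p,\rho_d\}$.*

*Proof.* Parts (a) and (b) are proved in subsections 2.1 and 3.1–3.3 of [13]. Part (c) follows from Lemmas 3.5 and 3.4 there, with $\theta=0$. For (d), apply monotonicity to $u-\nu_ku^0-(1-\nu_k)\bar u\in\ker Q$. This gives $\operatorname{tr}x/\rho_p+\operatorname{tr}s/\rho_d\le\|v\|^2+2r\le4r$. ∎

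For a pair $\zeta=(\xi,\sigma)$ define the local norm

$$|\zeta|_w^2=\langle\xi,P(w)^{-1}\xi\rangle+\langle\sigma,P(w)\sigma\rangle .$$

We use the following *invariance* repeatedly. Let $G=P(a)$ with $a\in\operatorname{int}\mathcal K$, and transform all pairs by $(x,s)\mapsto(Gx,G^{-1}s)$. Then $w$ becomes $Gw$ and $F_\mu$ becomes $GF_\mu$, while $\Gamma$, $\Gamma_\mu$, $\delta$ and the local norm are preserved. Also, $F_\mu$ is homogeneous of degree one in $(u,u^+,\sqrt\mu)$.

### 2.3. The algorithm

```
Input: M, q, ρp, ρd; integers k ≥ 1 and m ≥ 0.
begin
  u := (ρp e, ρd e);  ν := 1;  μ := ρp ρd;
  repeat k times:
      u := solution of (2.3);  μ := (1−θ)μ;  ν := (1−θ)ν;
  repeat m times:
      u := result of a centering step;
  return u and its Jacobian, computed by the chain rule
end
```

Figure 1: The differentiated algorithm

For $m=0$ the output is the iterate $u^k$ of [13]. The numbers $\rho_p,\rho_d$ are held fixed when differentiating. Each output is analytic near $(M,q)$, because the iterates are interior and the linear systems are nonsingular.

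## 3. Analysis of the algorithm

### 3.1. Tangents and chords

For $w\in\operatorname{int}\mathcal K$ put

$$T(w)=\{(\xi,\sigma):\xi+P(w)\sigma=0\}.$$

The tangent space of $\Gamma_\mu$ at $(x,s)$ is $T(x/\sqrt\mu)$.

**Lemma 3.1.** *(i) Every element of $T(w)$ is a difference of two points of $\Gamma$.*

*(ii) Every difference of two points of $\Gamma_\mu$ lies in some $T(w)$. Hence $\Gamma-\Gamma$ and $\bigcup_wT(w)$ have the same closure.*

*Proof.* (i) With $G=P(w^{1/2})$, an element of $T(w)$ has the form

$$(Gd,-G^{-1}d)=(Gd_+,G^{-1}d_-)-(Gd_-,G^{-1}d_+).$$

Both pairs on the right lie in $\Gamma$.

(ii) This is the secant property of the NT scaling [15]. Choose $w$ with $P(w)x_2^{-1}=x_1$. Taking inverses gives $P(w)x_1^{-1}=x_2$, so $(x_1-x_2,\mu x_1^{-1}-\mu x_2^{-1})\in T(w/\sqrt\mu)$. Finally, each point $(z_+,z_-)$ of $\Gamma$ is the limit as $\mu\downarrow0$ of the points of $\Gamma_\mu$ with components $\frac12((z^2+4\mu e)^{1/2}\pm z)$. ∎

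The chord in (i) may be far from the point of tangency, so we localize it. Let $\bar u=(\bar x,\bar s)\in\Gamma$, and take a Jordan frame common to $\bar x$ and $\bar s$. Define

$$B=\{i:\bar x_i>0\},\qquad N=\{i:\bar s_i>0\},\qquad D=\{i:\bar x_i=\bar s_i=0\}.$$

Let $e_B,e_N,e_D$ be the corresponding idempotents, and let $\mathcal J_D=\bigoplus_{i,j\in D}\mathcal J_{ij}$. For $w_D$ interior to the cone of the subalgebra $\mathcal J_D$, let $T_D(w_D)$ be the analogue of $T(w)$ in $\mathcal J_D$. Put

$$T(\bar u,w_D)=\{(a\circ\bar x,-a\circ\bar s):a\in\mathcal J\}+T_D(w_D).$$

The two summands are orthogonal, and the map defining the first has kernel $\mathcal J_D$. Thus $\dim T(\bar u,w_D)=n$. If $D$ is empty, the second summand is zero.

Let $\Theta(\bar u)$ be the set of limits of $(u_j'-u_j'')/t_j$, where $t_j\downarrow0$ and $u_j',u_j''\in\Gamma$ tend to $\bar u$.

**Lemma 3.2.** *For each $\zeta\in T(\bar u,w_D)$ there are smooth curves $u'(t),u''(t)\in\Gamma$, defined for small $t\ge0$ and starting at $\bar u$, with $u'(t)-u''(t)=t\zeta+o(t)$. In particular, $T(\bar u,w_D)\subset\Theta(\bar u)$.*

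*Proof.* By Lemma 3.1(i) in $\mathcal J_D$,

$$\zeta=(a\circ\bar x,-a\circ\bar s)+(x',s')-(x'',s''),$$

where the last two pairs are complementary pairs in $\mathcal J_D$. With $G_t=P(e+ta/2)=I+tL(a)+O(t^2)$, take

$$u'(t)=\big(G_t(\bar x+tx'),\,G_t^{-1}(\bar s+ts')\big),\qquad u''(t)=(\bar x+tx'',\,\bar s+ts'').\qquad∎$$

**Theorem 3.3.** *Let $u\in\Gamma_\mu$, let $\zeta$ be tangent to $\Gamma_\mu$ at $u$, and let $0<\epsilon<1$. For all small $t>0$ there are $u',u''\in\Gamma$, within distance $2\sqrt{r\mu}\,\epsilon^{-r_0}$ of $u$, such that*

$$\|(u'-u'')/t-\zeta\|\le3\epsilon\|\zeta\|.$$

*Proof.* Write $x=\sum x_ic_i$ and $s=\sum s_ic_i$, so that $x_is_i=\mu$. In each simple ideal, one of the $r_0+1$ intervals

$$(\sqrt\mu\,\epsilon^{-j},\ \sqrt\mu\,\epsilon^{-j-1}],\qquad 0\le j\le r_0,$$

contains none of the numbers $\max\{x_i,s_i\}$. Let $\tau$ be its left endpoint, and replace by zero all eigenvalues of $x$ and $s$ in this ideal that are at most $\tau$. Since $\min\{x_i,s_i\}\le\sqrt\mu\le\tau$, the resulting pair $\bar u$ lies in $\Gamma$. Moreover $\|\bar u-u\|\le\sqrt{2r\mu}\,\epsilon^{-r_0}$.

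Since $x_ix_j/\mu=(x_i+x_j)/(s_i+s_j)$, the $(i,j)$ component of $\zeta$ has the form

$$\big((x_i+x_j)y,\ -(s_i+s_j)y\big),\qquad y\in\mathcal J_{ij}.$$

It vanishes unless $i$ and $j$ belong to the same simple ideal. If both lie in $D$, keep this component. Otherwise replace the four eigenvalues by those of $\bar u$. In the latter case one of the four exceeds $\tau/\epsilon$ and is unchanged, and the other three change by at most $\tau$. The relative change of the component is therefore at most $\sqrt5\,\epsilon$.

The modified vector lies in $T(\bar u,w_D)$ with $w_D=\sum_{i\in D}x_ic_i/\sqrt\mu$. Apply Lemma 3.2 to it. ∎

### 3.2. Chords and Clarke subgradients

No monotonicity is assumed in this subsection. Consider

$$\Phi(u,y,p)=q,\qquad u\in\Gamma, \tag{3.1}$$

where $y\in\mathbb R^l$ is a free variable, $p$ is a finite-dimensional parameter, and $\Phi$ is a $C^1$ map into $\mathcal J\times\mathbb R^l$. This includes the KKT systems of nonlinear semidefinite programs with $C^2$ data. It also includes (1.1), with $p=M$.

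Call (3.1) *regular* at a solution $(\bar u,\bar y,\bar p,\bar q)$ if the nearby solutions form the graph of a Lipschitz map $(u,y)=S(p,q)$, defined on a neighborhood of $(\bar p,\bar q)$. This is the property guaranteed by Robinson's strong regularity [17]. Let $\ell$ be a Lipschitz constant of $S$.

**Lemma 3.4.** *At a regular solution, let $\zeta\in\Theta(\bar u)$, let $\dot y,\dot p$ be arbitrary, and put $\dot q=\Phi'(\bar u,\bar y,\bar p)(\zeta,\dot y,\dot p)$. Then, for every $g$,*

$$\|(\zeta,\dot y)\|\le\ell\|(\dot p,\dot q)\|,\qquad \langle g,(\zeta,\dot y)\rangle\le\langle g,S\rangle^\circ\big((\bar p,\bar q);(\dot p,\dot q)\big).$$

*Proof.* Take $u_j',u_j'',t_j$ as in the definition of $\Theta(\bar u)$, and put

$$q_j'=\Phi(u_j',\bar y+t_j\dot y,\bar p+t_j\dot p),\qquad q_j''=\Phi(u_j'',\bar y,\bar p).$$

Since $\Phi$ is $C^1$, we have $(q_j'-q_j'')/t_j\to\dot q$. By regularity,

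$$\big(S(\bar p+t_j\dot p,q_j')-S(\bar p,q_j'')\big)/t_j\to(\zeta,\dot y).$$

As $S$ is Lipschitz, $q_j'$ may be replaced here by $q_j''+t_j\dot q$. Both inequalities follow. ∎

**Theorem 3.5.** *Let $(u_j,y_j,p_j,q_j)$ solve (3.1) with $\Gamma$ replaced by $\Gamma_{\mu_j}$, and suppose these points converge to a regular solution of (3.1). For large $j$, the smoothed system locally defines $(u,y)$ as a $C^1$ function of $(p,q)$. Its Jacobians $A_j$ at $(p_j,q_j)$ are bounded, and every cluster point $A$ satisfies*

$$A^{\mathsf T}g\in\partial\langle g,S\rangle(\bar p,\bar q)\qquad\text{for all }g.$$

*Proof.* We have $\mu_j=\langle x_j,s_j\rangle/r\to0$. Let $T_j$ be the tangent space of $\Gamma_{\mu_j}$ at $u_j$. Theorem 3.3 with $\epsilon=\mu_j^{1/(4r_0)}$ shows that every cluster point of vectors $\zeta_j\in T_j$ lies in $\Theta(\bar u)$.

Consider the square linear maps $(\zeta,\dot y)\mapsto\Phi'(u_j,y_j,p_j)(\zeta,\dot y,0)$ on $T_j\times\mathbb R^l$. By compactness and the first inequality of Lemma 3.4, their least singular values have lower limit at least $1/\ell$. The implicit function theorem now gives the $A_j$ and their boundedness.

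If $A(\dot p,\dot q)=(\zeta,\dot y)$, then $\zeta\in\Theta(\bar u)$ and the linearized equation holds. The second inequality of Lemma 3.4 completes the proof. ∎

In particular, limits of stationary points of the smoothed loss are Clarke stationary in $(p,q)$, provided the limiting solution is regular. Lemma 3.1 also yields an analogue of the $P$-matrix criterion, which we need in Section 4. A related sufficient condition appears in [7].

**Corollary 3.6.** *Let $M$ be any linear map. Problem (1.1) has a unique solution for every $q$, with $q\mapsto x$ being $\ell$-Lipschitz, if and only if $M+P(w)$ is invertible and $\|(M+P(w))^{-1}\|\le\ell$ for all $w\in\operatorname{int}\mathcal K$.*

*Proof.* The second condition says that $\|\xi\|\le\ell\|\sigma-M\xi\|$ on every $T(w)$. By Lemma 3.1, this is equivalent to the same inequality on $\Gamma-\Gamma$. That inequality gives uniqueness and the Lipschitz bound. It also makes $z\mapsto z_--Mz_+$ bi-Lipschitz, hence surjective by invariance of domain. ∎

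### 3.3. Upper bound for the derivative after a step

Fix a step $u\to u^+$ as in Proposition 2.1(b) or (c), and let $w^+$ be the scaling point of $u^+$. For pairs $\zeta,\zeta^+$ define the *defect*

$$E(\zeta,\zeta^+)=P(w^{-1/2})\,F_\mu'(u,u^+)(\zeta,\zeta^+).$$

Derivatives of consecutive iterates have zero defect. The norm of the defect is preserved by the transformations of subsection 2.2. It is also unchanged if $(u,u^+,\sqrt\mu)$ is multiplied by a positive number.

Put $\hat\xi=P(w^{-1/2})\xi$ and $\hat\sigma=P(w^{1/2})\sigma$, and define $\hat\xi^+,\hat\sigma^+$ with the same $w$.

**Lemma 3.7.** *We have*

$$E=\hat\xi^++\hat\sigma^++d_s\circ L(v)^{-1}\hat\xi+d_x\circ L(v)^{-1}\hat\sigma. \tag{3.2}$$

*The norms $|\cdot|_w$ and $|\cdot|_{w^+}$ differ by a factor of at most $1.4$, and*

$$|\zeta^+|_{w^+}\le0.66\,|\zeta|_w+1.4\,\|E\|+2.8\,\|P(w^{1/2})Q\zeta^+\|. \tag{3.3}$$

*Proof.* By invariance, we may take $w=e$, $\mu=1$ and $x=s=v$; the transformed $M$ is still monotone. Differentiating $P(w)s=x$ gives $2\dot w=L(v)^{-1}(\xi-\sigma)$. Hence

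$$\begin{aligned}E&=\xi^++\sigma^++2\dot w\circ(v+d_s)-\xi+P(v)^{-1}\sigma\\&=\xi^++\sigma^++d_s\circ L(v)^{-1}(\xi-\sigma)+(P(v)^{-1}-I)\sigma .\end{aligned}$$

The Peirce decomposition gives $P(v)^{-1}-I=L(v^{-1}-v)L(v)^{-1}$. Since $v^{-1}-v=d_x+d_s$, (3.2) follows.

Next, $x^+$ and $s^+$ equal $\frac12(v+v^{-1})\pm\frac12(d_x-d_s)$. The first term has eigenvalues in $[1,1.01]$, and the second has norm at most $0.31$. So the eigenvalues of $x^+$ and $s^+$ lie in $[0.69,1.32]$. If $\lambda$ is an eigenvalue of $w^+$ with idempotent $c$, then $\lambda^2\langle s^+,c\rangle=\langle x^+,c\rangle$. Thus $1/1.4\le\lambda\le1.4$, which proves the comparison of norms.

By (3.2) and $1.07\sqrt{0.19}<0.47$,

$$\|\xi^++\sigma^+\|\le0.47\|\zeta\|+\|E\|.$$

Let $h=Q\zeta^+$. Monotonicity gives $\langle\xi^+,\sigma^+-h\rangle\ge0$, so $\|(\xi^+,\sigma^+-h)\|\le\|\xi^++\sigma^+-h\|$. Therefore $\|\zeta^+\|\le\|\xi^++\sigma^+\|+2\|h\|$. Multiplying by $1.4$ gives (3.3). ∎

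### 3.4. Limit of the scaled iterates

In this subsection and the next we assume:

**(H)** For all $q'$ near $q$, problem (1.1) with data $(M,q')$ has a unique solution, and this solution is Lipschitz in $q'$.

Under (H), apply the contraction principle to $x=x(M,q'+(M'-M)x)$. It shows that (1.1) is regular with parameter $p=M$. We write $S$ for the local solution map and $\bar u=S(M,q)$.

Condition (H) holds for all $q$ if $M$ is strongly monotone. For any monotone $M$, it holds for almost every solvable $q$. Indeed, $z\mapsto z_--Mz_+$ is Lipschitz and is smooth off a closed null set, so Sard's theorem and the inverse function theorem give local uniqueness and smoothness. Convexity of the solution set then gives global uniqueness.

With $B,N,D$ as in subsection 3.1, define

$$\bar w_k=\sum_{i\in B}\frac{\bar x_i}{\sqrt{\mu_k}}c_i+e_D+\sum_{i\in N}\frac{\sqrt{\mu_k}}{\bar s_i}c_i,\qquad G_k=P(\bar w_k^{1/2}),\qquad Z_k(x,s)=\frac{(G_k^{-1}x,\ G_ks)}{\sqrt{\mu_k}}.$$

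The map $G_k$ is the identity on $\mathcal J_D$. The map $Y=Z_kZ_{k+1}^{-1}$ does not depend on $k$, and acts on $\mathcal J_D\times\mathcal J_D$ as multiplication by $\sqrt{1-\theta}$.

Let $U=P(e-2e_D)$, acting on pairs componentwise. It is an algebra automorphism and commutes with $G_k$. Its fixed space is $\mathcal J_D\oplus\mathcal J_{B\cup N}$, and products between these two subalgebras vanish.

**Lemma 3.8.** *For large $k$, the system*

$$G_k^{-1}\xi+G_k\sigma=b,\qquad \sigma-M\xi=h$$

*has a unique solution. The linear maps sending $(b,h)$ to $(\xi,\sigma)$ and to $(G_k^{-1}\xi,G_k\sigma)$ converge as $k\to\infty$. The affine spaces $\mathcal V_k=Z_k\{u:Qu=q+\nu_kr^0\}$ converge to a $U$-invariant affine space $\mathcal V$ of dimension $n$, whose directions satisfy $\langle\xi,\sigma\rangle\ge0$.*

*Proof.* Put $\Omega_k=G_k^2(I+G_k^2)^{-1}$, $\Lambda_k=G_k(I+G_k^2)^{-1}$ and $z=\xi-\sigma$. The first equation is equivalent to

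$$\xi=\Lambda_kb+\Omega_kz,\qquad \sigma=\Lambda_kb-(I-\Omega_k)z,$$

and then

$$G_k^{-1}\xi=(I-\Omega_k)b+\Lambda_kz,\qquad G_k\sigma=\Omega_kb-\Lambda_kz. \tag{3.4}$$

The second equation becomes

$$(I-\Omega_k+M\Omega_k)z=(I-M)\Lambda_kb-h. \tag{3.5}$$

On each Peirce space, $G_k$ is constant or tends to $0$ or to $\infty$. So $\Omega_k\to\Omega$ and $\Lambda_k\to\Lambda$. The map $\Omega$ equals $1/2$ on $\mathcal J_D$, and equals $(\bar x_i+\bar x_j)/(\bar x_i+\bar x_j+\bar s_i+\bar s_j)$ on the other $\mathcal J_{ij}$. Thus $(\Omega z,-(I-\Omega)z)\in T(\bar u,e_D)$ for every $z$. By Lemmas 3.2 and 3.4, $Q$ is injective on this space. Hence $I-\Omega+M\Omega$ is invertible, which proves the first two assertions.

Since $Z_k\bar u=(e_B,e_N)$, the space $\mathcal V_k$ consists of $(e_B,e_N)$ plus the pairs (3.4), with $b$ arbitrary and $h=\nu_kr^0/\sqrt{\mu_k}\to0$. This gives the convergence and the dimension, and monotonicity passes to the limit.

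Finally, $\Lambda$ vanishes on the Peirce spaces where $U=-I$, so $\Lambda U=U\Lambda=\Lambda$. In the limit, replacing $b$ by $Ub$ therefore leaves $z$ in (3.5) unchanged and applies $U$ to (3.4). ∎

**Lemma 3.9.** *We have $u^k\to\bar u$. The points $Z_ku^k$ converge to an interior pair $\tilde u$ with $U\tilde u=\tilde u$ and $F_1(\tilde u,Y\tilde u)=0$.*

*Proof.* *Step 1: compactness.* Let $u\in\mathcal N_k$, $z=x-s$ and $y=x-z_+=s-z_-$. Then

$$\|y\|^2=\langle x-z_+,s-z_-\rangle\le\langle x,s\rangle=O(\mu_k).$$

The pair $(z_+,z_-)$ solves (1.1) with constant term $q+\nu_kr^0+(M-I)y$. So (H) gives $\|u-\bar u\|=O(\sqrt{\mu_k})$. It follows that

$$\langle x,\bar s\rangle+\langle\bar x,s\rangle=\langle x,s\rangle-\langle x-\bar x,s-\bar s\rangle=O(\mu_k).$$

These estimates bound $\langle x,\bar w_k^{-1}\rangle/\sqrt{\mu_k}$ and $\langle s,\bar w_k\rangle/\sqrt{\mu_k}$, which are the traces of the two components of $Z_ku$. Proposition 2.1(a) gives $\mu_kx^{-1}\preceq2s$ and $\mu_ks^{-1}\preceq2x$, so the inverses of these components are bounded too. Hence, for large $k$, all the sets $Z_k\mathcal N_k$ lie in one compact set $\mathcal C$ of interior pairs.

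*Step 2: contraction.* Measure curves in $\mathcal N_k$ by $\int|\dot u|_w/\sqrt{\mu_k}$. After applying $Z_k$, this length is uniformly comparable with Euclidean length. By (3.3), a step maps a curve in $\mathcal N_k$ to a curve in $\mathcal N_{k+1}$, and multiplies its length by at most $0.66/\sqrt{1-\theta}<0.7$.

Along the flow of the centering direction, (2.2) gives

$$\tfrac{d}{dt}(4\delta^2)=\langle v-v^{-3},v^{-1}-v\rangle\le-4\delta^2,$$

and the speed is at most $2\delta$. The flow thus stays in the compact set $\mathcal N_k$, and joins any point to the center by a curve of length at most $1/4$.

Let $\Psi_k$ be the step in scaled coordinates, and let $o_k$ be the scaled center. We have shown that

$$\|Z_{k+j}u^{k+j}-\Psi_{k+j-1}\circ\cdots\circ\Psi_k(o_k)\|\le C\,(0.7)^j, \tag{3.6}$$

with $C$ independent of $j$ and of large $k$.

*Step 3: the limit.* The point $\Psi_k(u)$ is the solution $u'\in\mathcal V_{k+1}$ of $F_1(u,Yu')=0$. Define $\Psi$ in the same way with $\mathcal V$. The form $\langle\xi,\sigma\rangle$ is negative definite on $T(w)$ and nonnegative on the directions of $Y\mathcal V$. So this linear system is nonsingular, and $\Psi_k\to\Psi$ uniformly on $\mathcal C$.

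By Lemma 3.1(ii) and the same sign argument, $\mathcal V\cap\Gamma_1$ contains at most one point. Hence $o_k$ converges to this point $o$. Letting $k\to\infty$ in (3.6) gives

$$\limsup_k\|Z_ku^k-\Psi^j(o)\|\le C\,(0.7)^j .$$

Therefore $Z_ku^k$ converges to $\tilde u=\lim_j\Psi^j(o)$, and $\Psi(\tilde u)=\tilde u$. Since $U$ preserves $\mathcal V$, it fixes $o$ and commutes with $\Psi$. So it fixes $\tilde u$. ∎

### 3.5. Limit of the derivatives

**Theorem 3.10.** *Let $M$ be monotone, and assume (2.1) and (H). Let $A_k$ be the Jacobian, with respect to $(M,q)$, of the iterate $u^k$ of the algorithm without centering steps. Then $A_k$ converges to a linear map $A$, and for every $C^1$ function $f$,*

$$\lim_{k\to\infty}\nabla(f\circ u^k)(M,q)=A^{\mathsf T}\nabla f(\bar u)\in\partial(f\circ S)(M,q).$$

*If $S$ is differentiable at $(M,q)$, then $A=S'(M,q)$.*

*Proof.* The scaling point of $\tilde u$ is fixed by $U$. Let $w_D$ be its component in $\mathcal J_D$. By Lemmas 3.2 and 3.4, $Q$ maps $T(\bar u,w_D)$ bijectively onto $\mathcal J$. Define $A(\dot M,\dot q)$ to be the vector

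$$\zeta=(a\circ\bar x,-a\circ\bar s)+\zeta_D,\qquad \zeta_D\in T_D(w_D),\qquad Q\zeta=\dot M\bar x+\dot q. \tag{3.7}$$

Let $\zeta_k=A_k(\dot M,\dot q)$. Differentiating the linear constraint gives

$$Q\zeta_k=\dot Mx^k+\dot q-\nu_k(\rho_p\dot Me+\dot q)\to Q\zeta .$$

We compare $\zeta_k$ with

$$\zeta_k^*=(a\circ x^k,-a\circ s^k)+\zeta_D+\chi_k .$$

Here $\chi_k$ is the solution in Lemma 3.8 with $b=0$ and with $h$ chosen so that $Q\zeta_k^*=Q\zeta_k$. This $h$ tends to zero. By Lemma 3.9 and invariance, $|(\xi,\sigma)|_{w^k}$ is uniformly comparable with $\|(G_k^{-1}\xi,G_k\sigma)\|$, where $w^k$ is the scaling point of $u^k$. So Lemma 3.8 gives $\chi_k\to0$ and $|\chi_k|_{w^k}\to0$.

We claim that $E(\zeta_k^*,\zeta_{k+1}^*)\to0$. The defect is linear, so we treat the three terms separately.

*First term.* Its defect is zero. To see this, transform the identity $F_{\mu_k}(u^k,u^{k+1})=0$ by $G=P(e+ta/2)$ and differentiate at $t=0$.

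*Second term.* The map $G_k$ fixes $\mathcal J_D$. By invariance and Lemma 3.9, the norm of this defect tends to that of $E(\zeta_D,\zeta_D)$ for the step $\tilde u\to Y\tilde u$.

For that step, $v$, $d_x$ and $d_s$ are fixed by $U$. The $\mathcal J_D$ components of $d_x$ and $d_s$ both equal $(\sqrt{1-\theta}-1)v_D$, so $d_s-d_x\in\mathcal J_{B\cup N}$. Also $\hat\xi=-\hat\sigma\in\mathcal J_D$, and $L(v)^{-1}$ preserves $\mathcal J_D$. By (3.2),

$$E(\zeta_D,\zeta_D)=(d_s-d_x)\circ L(v)^{-1}\hat\xi=0 .$$

*Third term.* Its defect tends to zero by (3.2) and the comparison of norms in Lemma 3.7. This proves the claim.

Now (3.3) gives

$$|\zeta_{k+1}-\zeta_{k+1}^*|_{w^{k+1}}\le0.66\,|\zeta_k-\zeta_k^*|_{w^k}+o(1),$$

so these norms tend to zero. Lemma 3.8, with $h=0$ and $b\to0$, then gives $\zeta_k-\zeta_k^*\to0$. Since $\zeta_k^*\to\zeta$, we obtain $A_k\to A$.

By Lemma 3.2, $\zeta\in\Theta(\bar u)$. Lemma 3.4 therefore yields $A^{\mathsf T}g\in\partial\langle g,S\rangle(M,q)$ for every $g$.

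Finally, the curves of Lemma 3.2 can be written as $u'(t)=S(M+t\dot M,q'(t))$ and $u''(t)=S(M,q''(t))$. Here $q'(t)$ and $q''(t)$ are smooth, start at $q$, and differ by $t\dot q+o(t)$. If $S$ is differentiable at $(M,q)$, this gives $\zeta=S'(M,q)(\dot M,\dot q)$. ∎

The subdifferential here is taken in the full data. If $(M,q)$ depends smoothly on fewer parameters, the limit is the pullback of this subgradient. We do not claim that it is then a subgradient of the restricted loss.

### 3.6. Complexity

Theorem 3.10 is a pointwise statement. The next theorem is uniform in the data and uses $m>0$. We do not know whether its centering steps can be dropped.

Let $\kappa\ge1+\|M\|$, $0<\eta<1$ and $\varrho>0$. Put

$$k=\Big\lceil92r\Big(r_0\log\frac6\eta+\log\Big(1+\frac{3\kappa R}{\varrho}\Big)\Big)\Big\rceil,\qquad W=\frac{2R}{\sqrt{\mu_k}},\qquad m=1+\Big\lceil\log_2\log\frac{20W}{\eta}\Big\rceil. \tag{3.8}$$

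**Theorem 3.11.** *Let $M$ be monotone and assume (2.1). Let $A$ be the Jacobian, with respect to $q$, of the output of Figure 1 with the parameters (3.8).*

*(i) For every unit vector $h$ there are $t>0$ and exact solutions $u',u''$ of (1.1), with constant terms at distance less than $\varrho$ from $q$, such that*

$$\|(u'-u'')/t-Ah\|\le\eta(1+\|Ah\|).$$

*(ii) Suppose also that the solution map $S$ is single-valued and $\ell$-Lipschitz on the ball of radius $\varrho$ about $q$, with $\ell\ge1$. Let $0<\epsilon\le1$ and $\eta=\epsilon/(9\kappa\ell^2)$. Then*

$$\operatorname{dist}\big(A^{\mathsf T}g,\ \partial_\varrho\langle g,S\rangle(q)\big)\le\epsilon\|g\|\qquad\text{for all }g.$$

*Proof.* (i) Proposition 2.1(a) and (d) give $\|P(w^{\pm1/2})\|\le W$ at every iterate. The derivative $\zeta$ of an iterate in the direction $h$ satisfies $Q\zeta=(1-\nu)h$, and it is zero at the start. By (3.3) and induction, $|\zeta|_w\le9W$ throughout.

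Let $w$ and $\delta$ refer to the point from which the last centering step is taken. By Proposition 2.1(c),

$$2\delta\le8^{-2^{m-1}}\le\eta/(20W).$$

Hence (3.2) gives $\|\hat\xi^++\hat\sigma^+\|\le1.07\cdot2\delta\cdot9W\le\eta/2$. On each Peirce space of $w$, this sum has the form $\gamma^{-1}\xi^++\gamma\sigma^+$, with $\gamma^{-2}+\gamma^2\ge1$. So $Ah$ lies within $\eta/2$ of some $\zeta^\circ\in T(w)$.

The space $T(w)$ is tangent to $\Gamma_{\mu_k}$ at $u^\circ=\sqrt{\mu_k}(w,w^{-1})$. Since $\|(v+d_x-e,\ v+d_s-e)\|\le5\delta$, the point $u^\circ$ lies within $5\sqrt{\mu_k}W\delta\le\sqrt{\mu_k}$ of the output.

Apply Theorem 3.3 to $u^\circ$ and $\zeta^\circ$, with tolerance $\eta/6$. This gives the stated inequality. Moreover, by (3.8),

$$\|Qu'-q\|\le\nu_k\|r^0\|+3\kappa\sqrt{r\mu_k}\,(6/\eta)^{r_0}\le2\kappa R\sqrt{\nu_k}\,(6/\eta)^{r_0}<\varrho,$$

and the same holds for $u''$.

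(ii) Let $c=(u'-u'')/t$ and $\beta=\|c-Ah\|$. We have $\|c\|\le\ell\|Qc\|\le\ell(1+\kappa\beta)$, so $\|Ah\|\le\ell+2\kappa\ell\beta$. Since $2\kappa\ell\eta\le1/2$, part (i) gives $\beta\le4\ell\eta$. Also $\|Qc-h\|\le\kappa\beta+\nu_k\le\kappa\beta+\eta$.

Let $\|g\|=1$. Lebourg's mean value theorem [8, Theorem 2.3.7] gives $\gamma\in\partial_\varrho\langle g,S\rangle(q)$ with $\langle g,c\rangle=\langle\gamma,Qc\rangle$. As $\|\gamma\|\le\ell$,

$$\langle A^{\mathsf T}g,h\rangle\le\langle\gamma,h\rangle+\beta+\ell(\kappa\beta+\eta)\le\langle\gamma,h\rangle+\epsilon .$$

Such a $\gamma$ exists for every unit $h$. The separation theorem completes the proof. ∎

Recall that $r_0=1$ for the orthant and $r_0\le2$ for products of second-order cones.

## 4. Sharpness of the results

Let $\mathcal J$ be the algebra of real symmetric $2\times2$ matrices, with orthonormal basis

$$f_0=\tfrac1{\sqrt2}\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad f_1=\tfrac1{\sqrt2}\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad f_2=\tfrac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

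Linear maps are written in this basis. Rotations of the $(f_1,f_2)$-plane are algebra automorphisms, and every element is diagonalized by one of them.

### 4.1. The generalized Jacobian

Clarke's generalized Jacobian is the convex hull of the limits of Jacobians at nearby points of differentiability. The limit in Theorem 3.10 need not belong to it.

**Example 4.1.** Let $q=0$, and take the strongly monotone map

$$M=\begin{pmatrix}1&0&0\\0&1/2&-1/2\\0&1/2&1/2\end{pmatrix}.$$

Here $\mathcal J_D=\mathcal J$, and $F_1(\tilde u,Y\tilde u)=0$ says that $\tilde x\circ\tilde s$ is a multiple of $e$. Since $\tilde s=M\tilde x$ and $Me=e$, uniqueness of centers gives $w_D=e$. By (3.7), $-\partial x^k/\partial q\to(M+I)^{-1}$.

Consider the rotation-invariant linear functional

$$\psi(X)=X_{00}-X_{11}-X_{22}+\tfrac32(X_{12}-X_{21}).$$

Suppose the solution map is differentiable at some $q'$. Then $D$ is empty there. Indeed, the curve $(\bar x+te_D,\bar s)\in\Gamma$ shows that $e_D$ is a directional derivative of $x$. So $-e_D$ is one too, which contradicts $x\in\mathcal K$ unless $e_D=0$.

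Consequently, $X=-x'(q')$ has one of three forms:

- $X=0$, and $\psi(X)=0$.
- $X=M^{-1}$, and $\psi(X)=2$.
- After a rotation, $X$ is the inverse of $\begin{pmatrix}3/4&-1/\sqrt8\\1/\sqrt8&1/2+t\end{pmatrix}$, for some $t>0$, on the span of $(f_0+f_1)/\sqrt2$ and $f_2$, extended by zero. Then $X_{00}=X_{11}$ and $X_{22}=3X_{12}=-3X_{21}$, so $\psi(X)=0$.

Thus $\psi\ge0$ on the generalized Jacobian of $-x$ at $0$. However, $\psi((M+I)^{-1})=-1/10$.

### 4.2. Other smoothing functions

Let $\varphi:\mathbb R\to\mathbb R$ be $C^1$, with $0<\varphi'<1$ and $\varphi(t)-\max\{t,0\}\to0$ as $|t|\to\infty$. In the manner of [5], apply $\varphi$ to eigenvalues and replace $\Gamma$ by

$$\Gamma^\varphi_\eta=\{\eta(\varphi(z),\varphi(z)-z):z\in\mathcal J\},\qquad \eta>0 .$$

The logarithmic barrier corresponds to $\varphi(t)=\frac12(t+\sqrt{t^2+4c})$ with $c>0$.

**Theorem 4.2.** *Suppose $\varphi$ is not of this form. Then there are a linear map $M$, for which (1.1) has a single-valued Lipschitz solution map, a vector $g$, and points $u_\eta\in\Gamma_\eta^\varphi$ tending to $0$, with the following property. The smoothed problem has a $C^1$ solution branch through $u_\eta$, and the gradient of $\langle g,x\rangle$ on this branch at $Qu_\eta$ is a fixed vector outside $\partial\langle g,x\rangle(0)$. For $\varphi(t)=\log(1+e^t)$, the map $M$ can be chosen strongly monotone.*

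*Proof.* *Step 1: reduction.* The curve $(\varphi(t),\varphi(t)-t)$ is the graph of a decreasing $C^1$ bijection $\omega$ of $(0,\infty)$. Fix $z=\operatorname{diag}(z_1,z_2)$ with $z_1\ne z_2$, let $u_\eta$ be the corresponding point, and put $x_i=\varphi(z_i)$. By the divided-difference formula for matrix functions, the tangent space at $u_\eta$ is $\sigma=-H\xi$. Here $H$ multiplies the matrix entries by

$$h_1=-\omega'(x_1),\qquad h_2=-\omega'(x_2),\qquad h_{12}=-\frac{\omega(x_1)-\omega(x_2)}{x_1-x_2}.$$

If $M+H$ is invertible, the smoothed Jacobian is $-(M+H)^{-1}$ for every $\eta$. Put $t=h_{12}/\sqrt{h_1h_2}$.

Suppose $t=1$ for all $z$. Differentiation then shows that

$$\frac1{\omega(x)-\omega(x_2)}-\frac1{\omega'(x_2)(x-x_2)}$$

is constant on $x>x_2$, for each $x_2$. So $\omega$ is a Möbius function. Its limits at $0$ and $\infty$ force $\omega(x)=c/x$, which is the excluded case.

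Hence we can choose $z$ with $t\ne1$. The transformation of subsection 2.2 with $G=P(\operatorname{diag}(h_1^{1/4},h_2^{1/4}))$ turns $H$ into $\operatorname{diag}(1,1,t)$. It preserves all the properties in the theorem, so we may assume that $H$ has this form.

*Step 2: a determinant.* For $p\ge-b$, consider

$$M_0=\begin{pmatrix}a&0&0\\0&p&-c\\0&c&-b\end{pmatrix},\qquad \Delta=c^2-pb .$$

Given $w\in\operatorname{int}\mathcal K$, rotate so that $w$ is diagonal. Then

$$P(w)=\begin{pmatrix}d&d'&0\\d'&d&0\\0&0&\lambda\end{pmatrix},\qquad d^2-d'^2=\lambda^2,\quad d\ge\lambda>0 .$$

Let $\alpha,\beta\in[-b,p]$ be the diagonal entries of the rotated lower block of $M_0$. Expansion gives

$$\det(M_0+P(w))=(\lambda+a)\big(\lambda^2+(p-b)\lambda+\Delta\big)+(d-\lambda)\big(\lambda(a+\alpha)+a\beta+\Delta\big). \tag{4.1}$$

*Step 3: general $\varphi$.* Take $b=-p=(1+t)/2$, $c=|1-t|/2$ and $a=b+c^2/(2b)$. Then $M_0+H$ is singular, while (4.1) equals

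$$(\lambda+a)\big((\lambda-b)^2+c^2\big)+(d-\lambda)\frac{c^2(\lambda+b)}{2b}.$$

This is at least a positive constant times $(1+\lambda)(1+d)$. All $2\times2$ minors of $M_0+P(w)$ are $O((1+\lambda)(1+d))$, because $d^2-d'^2=\lambda^2$. Thus $\ell=\sup_w\|(M_0+P(w))^{-1}\|$ is finite.

Let $M=M_0+\epsilon I$, with $0<\epsilon<1/(2\ell)$ chosen so that $M+H$ is invertible. By Corollary 3.6, the exact solution $x$ is unique and $2\ell$-Lipschitz. But $\|(M+H)^{-1}\|\ge1/\epsilon>2\ell$. So for some unit $g$, the smoothed gradient is longer than every Clarke subgradient.

*Step 4: the function $\log(1+e^t)$.* For $z=\operatorname{diag}(0,-j)$, the ratio $t$ is $O(je^{-j/2})$, so we may assume $t<1/10$. Take $a=b=1/2$, $p=3/2$ and $c=1$. Then $\Delta=1/4$, and (4.1) is positive for all $w$.

The map $M=M_0+f_2f_2^{\mathsf T}$ is strongly monotone, and

$$1-\langle f_2,(M+P(w))^{-1}f_2\rangle=\frac{\det(M_0+P(w))}{\det(M+P(w))}>0 .$$

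These inverses are uniformly bounded. Lemma 3.1(ii) therefore gives $\langle f_2,x(q-\tau f_2)-x(q)\rangle\le\tau$ for all $q$ and all $\tau>0$. So every Clarke subgradient $\gamma$ of $\langle f_2,x\rangle$ satisfies $\langle\gamma,-f_2\rangle\le1$. For the smoothed gradient, the same quantity is

$$\langle f_2,(M+H)^{-1}f_2\rangle=\frac{10}{9+10t}>1.\qquad∎$$

## References

[1] A. Agrawal, S. Barratt, S. Boyd, E. Busseti and W. M. Moursi, Differentiating through a cone program, arXiv:1904.09043, 2019.

[2] J. Arrizabalaga, K. Tracy and Z. Manchester, A differentiable interior-point method in single precision, arXiv:2605.17913, 2026.

[3] J. Bolte, E. Pauwels and A. Silveti-Falls, Differentiating nonsmooth solutions to parametric monotone inclusion problems, *SIAM J. Optim.* **34** (2024), 71–97.

[4] J. Bolte, E. Pauwels and S. Vaiter, Automatic differentiation of nonsmooth iterative algorithms, *Adv. Neural Inf. Process. Syst.* **35** (2022).

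[5] C. Chen and O. L. Mangasarian, A class of smoothing functions for nonlinear and mixed complementarity problems, *Comput. Optim. Appl.* **5** (1996), 97–138.

[6] X. Chen, Smoothing methods for nonsmooth, nonconvex minimization, *Math. Program.* **134** (2012), 71–99.

[7] C. B. Chua and P. Yi, A continuation method for nonlinear complementarity problems over symmetric cones, *SIAM J. Optim.* **20** (2010), 2560–2583.

[8] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[9] F. Facchinei, H. Jiang and L. Qi, A smoothing method for mathematical programs with equilibrium constraints, *Math. Program.* **85** (1999), 107–134.

[10] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Clarendon Press, Oxford, 1994.

[11] J. C. Gilbert, Automatic differentiation and iterative processes, *Optim. Methods Softw.* **1** (1992), 13–21.

[12] A. A. Goldstein, Optimization of Lipschitz continuous functions, *Math. Program.* **13** (1977), 14–22.

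[13] B. Kheirfam and N. Mahdavi-Amiri, An improved infeasible interior-point method for symmetric cone linear complementarity problem, *Bull. Iranian Math. Soc.* **42** (2016), no. 7, 55–66.

[14] B. Kummer, Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization, *J. Optim. Theory Appl.* **70** (1991), 561–582.

[15] Y. E. Nesterov and M. J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Math. Oper. Res.* **22** (1997), 1–42.

[16] D. Pfrommer et al., On the sample complexity of imitation learning for smoothed model predictive control, arXiv:2306.01914, 2023.

[17] S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.* **5** (1980), 43–62.

[18] C. Roos, An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization, *SIAM J. Optim.* **25** (2015), 102–114.

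[19] T. H. Sweetser, A minimal set-valued strong derivative for vector-valued Lipschitz functions, *J. Optim. Theory Appl.* **23** (1977), 549–562.

[20] K. Tracy and Z. Manchester, On the differentiability of the primal-dual interior-point method, arXiv:2406.11749, 2024.

[21] T. Yan and M. Fukushima, Smoothing method for mathematical programs with symmetric cone complementarity constraints, *Optimization* **60** (2011), 113–128.
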